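# LOCAL MINIMA OF THE DI PILLO–GRIPPO AUGMENTED LAGRANGIAN FOR ANALYTIC PROBLEMS WITH RANK DEFICIENCIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the exact augmented Lagrangian of Di Pillo and Grippo requires a certain matrix to be nonsingular throughout the region of search, infeasible points included. In this paper local minima are studied without that assumption, for analytic data and weighting matrices with one row per constraint. It is proved that, for almost every right-hand side and on any compact set of primal variables, a large penalty coefficient makes every local minimum point yield a local solution and every infeasible stationary point a strict saddle. If the weighting matrix is the constraint Jacobian and the multipliers also range over a compact set, this holds for every right-hand side, with no constraint qualification. For the same weighting matrix, polynomial data, a proper constraint map, almost every right-hand side and a large coefficient, the local minimum points on the whole space correspond one-to-one to the local solutions. Examples show the role of the hypotheses.

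## 1. Introduction.

Differentiable exact penalty methods replace the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0$$

by one smooth unconstrained minimization. Fletcher [1] achieved this with a multiplier that depends on $x$. Di Pillo and Grippo [2] avoided the resulting matrix inversion by minimizing, in both $x$ and $\lambda$, the function

$$S(x,\lambda;c)=f(x)+[\lambda,g(x)]+c\|g(x)\|^2+\left\|M(x)\left(\nabla f(x)+J(x)^T\lambda\right)\right\|^2, \tag{1}$$

where $J=\partial g/\partial x$ and $M$ is a weighting matrix.

Since unconstrained algorithms find local minima, one needs to know that these solve the original problem. In [2, Thm. 4] this is proved on compact sets on which $M(x)J(x)^T$ is everywhere nonsingular; see also [3, §4.3]. The assumption is severe. For a single constraint defining a compact hypersurface, it fails somewhere in the enclosed region, whatever $M$ is.

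Later work modified $S$, which may be unbounded below, so as to control its level sets [4]–[6]. The results on local minima there keep a regularity condition at infeasible points, or are confined to a level set. The analyses of Fletcher's function in [7], [8] likewise take place where $J$ has full rank.

For most penalty functions some such restriction is unavoidable. If $\Phi,\Psi$ are continuous and $\Psi$ has a strict local minimum point, then $\Phi+c\Psi$ has a local minimum point nearby for all large $c$. Thus an infeasible strict local minimum of $\|g\|$ produces false minima for the penalty terms $\|g\|$ and $\|g\|^2$ in the variable $x$. It does so also for the term $(1+\|\lambda\|^2)\|g\|^2$ used in [6].

This argument does not apply to (1), where $\|g\|^2$ is constant in the additional variable $\lambda$. We therefore ask: *does the original function $S$ acquire false local minima when its rank assumption fails?*

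It is shown here that, for analytic data, an $(m\times n)$ matrix $M$ and large $c$, it does not, in each of the following cases:

- $M$ is arbitrary, the right-hand side of the constraints lies outside a null set, and $x$ ranges over a compact set (Theorem 1);
- $M=\mu J$ with $\mu>0$, the constraints are arbitrary, and $(x,\lambda)$ ranges over a compact set (Theorem 4);
- the data are polynomial, $g$ is proper, the right-hand side lies outside a null set, and $(x,\lambda)$ ranges over the whole space (Theorem 5).

The usual method of proof excludes all infeasible stationary points. It cannot give these results, because such points do persist (Theorem 6). We show instead that they have a direction of negative curvature.

The unboundedness of $S$ is part of the explanation. If $J(x)^Tg(x)=0$, then $S$ decreases linearly as $\lambda$ moves along $-g(x)$, so a minimum is displaced to infinity. Auxiliary variables have been designed for that purpose in machine learning [9], [10]. This observation does not prevent false minima from approaching the singular set as $c\to\infty$, and §7 shows that they can occur for $C^\infty$ data and for exceptional right-hand sides. To exclude them we differentiate along a trajectory of minima, as in the classical penalty theory [11]. We then prove that the constraint violation would have to decay faster than every power of $c$.

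## 2. Problem formulation.

We deal with:

*Problem* P. Minimize $f(x)$, $x\in\mathbb R^n$, subject to $g(x)=0$, where $g:\mathbb R^n\to\mathbb R^m$ and $1\le m\le n$.

Unless otherwise stated, $M(x)$ is an $(m\times n)$ matrix and $f,g,M$ are real analytic on $\mathbb R^n$. The scalar product is denoted by $[\cdot,\cdot]$, and $L=f+[\lambda,g]$. Omitting arguments, we put

$$h=\|g\|^2,\qquad \nu=2cg,\qquad \ell=\nabla_xL,\qquad H=\nabla_x^2L,$$

$$N=MJ^T,\qquad a=M\nabla f,\qquad r=M\ell=a+N\lambda,$$

so that $S=L+ch+\|r\|^2$. The Jacobians of $r$ and $a$ with respect to $x$ are $r_x$ and $a_x$. The derivative with respect to $x$ in a fixed direction $\xi$ is $D_\xi$.

A pair $(x,\lambda)$ is *feasible* if $g(x)=0$. A stationary point of $S(\cdot,\cdot\,;c)$ is a *second order point* if the Hessian there is positive semidefinite, and a *strict saddle* otherwise. Every local minimum point is a second order point.

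For $\rho\in\mathbb R^m$ define

$$G(x,\rho)=g(x)+2N(x)^T\rho,\qquad \Gamma=G^{-1}(0),\qquad B=(\partial G/\partial x)^T .$$

*Condition* (R) holds on $X\subseteq\mathbb R^n$ if the Jacobian of $G$ has rank $m$ at every $(x,\rho)\in\Gamma$ with $x\in X$. Equivalently, at such points,

$$N\eta=0,\quad B\eta=0\quad\Longrightarrow\quad\eta=0 .$$

This condition does not involve $f$.

## 3. Preliminary results.

We first note that (R) is generic. The use of Sard's theorem for such a purpose is standard [12].

**PROPOSITION 1.** *Condition* (R) *holds wherever $N$ is nonsingular. If it holds on $X$, then $J$ has rank $m$ at the feasible points of $X$. For fixed $M$ and almost every $b\in\mathbb R^m$, it holds on $\mathbb R^n$ for the constraints $g(x)-b=0$.*

*Proof.* The first assertion is immediate. If $x$ is feasible, then $(x,0)\in\Gamma$ and $B(x,0)=J^T$. Hence $J^T\eta=0$ implies $N\eta=0$ and $B\eta=0$, so $\eta=0$. Finally, replacing $g$ by $g-b$ replaces $G$ by $G-b$, and almost every $b$ is a regular value of $G$. □

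Introduce the function

$$F_c(x,\rho)=f+2[a,\rho]-\|\rho\|^2+ch .$$

For every $\rho$ we have

$$S(x,\lambda;c)=F_c(x,\rho)+[\lambda,G(x,\rho)]+\|r-\rho\|^2 . \tag{2}$$

The gradient of $S$ is given by

$$\nabla_\lambda S=G(x,r)=g+2N^Tr, \tag{3}$$

$$\nabla_xS=\ell+J^T\nu+2r_x^Tr=\nabla f+2a_x^Tr+B\lambda+J^T\nu . \tag{4}$$

Here and below $B$ is evaluated at $(x,r)$. The Hessian form of $S$ is

$$Q(\xi,\eta)=[\xi,H\xi]+2[\eta,J\xi]+2c\|J\xi\|^2+2\|r_x\xi+N\eta\|^2+T(\xi,\eta), \tag{5}$$

where

$$T(\xi,\eta)=[\nu,D_\xi^2g]+2[r,D_\xi^2r]+4[r,(D_\xi N)\eta].$$

Collecting the terms in $\eta$ gives

$$Q(\xi,\eta)=Q(\xi,0)+2[\xi,B\eta+2r_x^TN\eta]+2\|N\eta\|^2 . \tag{6}$$

**PROPOSITION 2.** *At a stationary point of $S$, the vector $v=-2M^Tr$ satisfies*

$$Jv=g=-2N^Tr,\qquad [\ell,v]=-2\|r\|^2,\qquad ch=\|r\|^2-[r,r_xv]. \tag{7}$$

*Proof.* The first relation follows from (3), and the second from $r=M\ell$. The third is obtained by multiplying (4) by $v$. □

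**PROPOSITION 3.** *Let $(x,\lambda)$ be a second order point, and let* (R) *hold at $x$. Then $N(x)$ is nonsingular. If $g(x)=0$, then $\nabla_xL=0$ and $[\xi,H\xi]\ge0$ whenever $J\xi=0$. If in addition $(x,\lambda)$ is a local minimum point for $S$, then $x$ is a local minimum point for Problem* P.

*Proof.* If $N\eta=0$, then (6) and $Q\ge0$ give $B\eta=0$. Since $(x,r)\in\Gamma$, it follows that $\eta=0$.

Let $g(x)=0$. Then $r=0$ by (3), and $\ell=0$ by (4). For $J\xi=0$, formula (5) gives $Q(\xi,-N^{-1}r_x\xi)=[\xi,H\xi]$.

The last assertion is [2, Thm. 3]. It follows from $\lambda=-N(x)^{-1}a(x)$ and the identity $S(y,-N(y)^{-1}a(y);c)=f(y)$, valid for feasible $y$ near $x$. □

## 4. Local optimality results.

By Proposition 3, it remains to exclude infeasible second order points. We call a *branch* a continuously differentiable curve $z(c)=(x(c),\lambda(c))$, $c\ge c_0\ge1$, such that $z(c)$ is a second order point of $S(\cdot\,;c)$ and, for some $k$,

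$$h(x(c))\ge c^{-k}. \tag{8}$$

We need three known facts on globally subanalytic sets, that is, sets definable from polynomials and from analytic functions restricted to compact cubes [13].

- Such a subset of $\mathbb R$ is a finite union of points and intervals.
- A globally subanalytic family of nonempty sets, indexed by a half-line, has a globally subanalytic selection, and this is continuously differentiable for large arguments.
- A positive globally subanalytic function on a half-line eventually exceeds some negative power of its argument.

**LEMMA 1.** *Let $X\subseteq\mathbb R^n$ and $\Lambda\subseteq\mathbb R^m$ be semialgebraic. Assume that $X$ is compact or that $f,g,M$ are polynomial. If $X\times\Lambda$ contains infeasible second order points for arbitrarily large $c$, then it contains a branch.*

*Proof.* Consider the triples $(c,x,\lambda)$ with $(x,\lambda)\in X\times\Lambda$, $h>0$, $\nabla S=0$ and $Q\ge0$. They form a globally subanalytic set. Its projection on the $c$-axis is unbounded above, and so contains a half-line. Take a selection and apply the third fact to $h(x(c))$. □

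Along a branch, a dot denotes differentiation with respect to $c$. Estimates are meant for large $c$, and $C$ denotes positive constants independent of $c$.

**LEMMA 2.** *Along a branch:*

(i) *$\dot h\le0$, and for every $(\xi,\eta)$ with $J\xi=g$,*

$$4h^2\le-\dot h\,Q(\xi,\eta); \tag{9}$$

(ii) *if $x(c)$ is bounded, then $r$ is bounded and $\int^\infty(-c\dot h)\,dc<\infty$;*

(iii) *there is no choice of $\eta=\eta(c)$ for which $Q(v,\eta)=o(ch)$.*

*Proof.* Differentiating $\nabla S=0$ gives $\nabla^2S\,\dot z=-(2J^Tg,0)$. Hence $Q(\dot z)=-\dot h$, and $[\nabla^2S\,\dot z,(\xi,\eta)]=-2h$ when $J\xi=g$. The Cauchy–Schwarz inequality for the nonnegative form $Q$ proves (i).

The total derivative of $S$ along the branch is $h$, so that of $S-ch$ is $-c\dot h\ge0$. By (2) and (3),

$$S-ch=f+\|a\|^2-\|r-a\|^2 .$$

If $x(c)$ is bounded, this nondecreasing quantity is bounded above, so the integral converges. It is also bounded below by its initial value, so $r$ is bounded. This proves (ii).

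If $Q(v,\eta)=o(ch)$, then (9) gives $-c\dot h/h\to\infty$. Thus $h$ decays faster than every power of $c$, contrary to (8). □

The main step is the following.

**LEMMA 3.** *If* (R) *holds on a compact set $X$, there is no branch in $X\times\mathbb R^m$.*

*Proof.* Suppose there is one. By Lemma 2(ii), the pairs $(x,r)$ stay in a compact part of $\Gamma$ lying over $X$. Therefore (R) gives

$$\|\eta\|\le C(\|B\eta\|+\|N\eta\|)\qquad\forall\,\eta . \tag{10}$$

Apply this to $\eta=\lambda$, using (4) and $N\lambda=r-a$. We obtain

$$\|\lambda\|\le C(1+c\|g\|). \tag{11}$$

Since $H$, $r_x$ and $D^2_\xi r$ are affine in $\lambda$, formula (5) then yields

$$Q(\xi,0)\le2c\|J\xi\|^2+C(1+c^2h)\|\xi\|^2\qquad\forall\,\xi . \tag{12}$$

*Step 1: $h\to0$.* Otherwise $h$ decreases to a positive limit. As $v$ is bounded, (12) gives $Q(v,0)\le Cc^2$. Then (9) gives $-c\dot h\ge1/(Cc)$, contradicting Lemma 2(ii).

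It follows that

$$ch(c)\le\int_c^\infty(-t\dot h(t))\,dt\to0 .$$

Integration by parts now shows that $\int^\infty h\,dc<\infty$.

*Step 2: $\nu$ and $\lambda$ are bounded.* All limit points of $x(c)$ are feasible points of $X$, where $J$ has rank $m$. Hence, for large $c$, the vector $\xi_0=J^T(JJ^T)^{-1}g$ is defined, with $J\xi_0=g$ and $\|\xi_0\|\le C\|g\|$. By (12),

$$Q(\xi_0,0)\le2ch(1+\delta),\qquad\delta=C(c^{-1}+ch).$$

So (9) gives $-\dot h/h\ge2(1-\delta)/c$, that is,

$$\frac d{dc}\log(c^2h)\le C(c^{-2}+h).$$

The right side is integrable. Thus $c^2h$ is bounded, and so are $\nu$ and, by (11), $\lambda$.

*Step 3: $\|r\|^2$ is comparable to $ch$.* Now (12) reads $Q(\xi,0)\le Cc\|\xi\|^2$. Since the form (6) is nonnegative,

$$\|B\eta+2r_x^TN\eta\|\le C\sqrt c\,\|N\eta\|\qquad\forall\,\eta .$$

As $r_x$ is bounded, (10) shows that $N$ is invertible and $\|N^{-1}\|\le C\sqrt c$. The first relation in (7) gives $\|r\|^2\le Cch$, and the third gives $ch\le C\|r\|^2$. Hence there is $\theta\in(0,1)$ with

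$$\theta ch\le\|r\|^2\le Cch . \tag{13}$$

In particular $r\to0$.

*Step 4: $\nu\to0$ and $\ell\to0$.* Put $\eta_0=N^{-1}r$. Then $\|\eta_0\|\le Cc\|g\|\le C$, and $[\eta_0,g]=-2\|r\|^2$ by (7). From (5) and (13),

$$Q(\xi_0,\eta_0)=2ch-2\|r\|^2+O(h+\|r\|\,\|g\|)\le(2-\theta)ch ,$$

because the error term is $O(\sqrt c\,h)$. By (9), $-c\dot h/h\ge4/(2-\theta)>2$. Therefore $c^2h\to0$, which means $\nu\to0$. Then (4) gives $\ell\to0$.

*Step 5: the curvature along $(v,-\nu)$ cancels.* We have $r_x\xi=MH\xi+(D_\xi M)\ell$, so $r_x=MH+o(1)$. Thus $2r_x^Tr=-Hv+o(\|r\|)$, and (4) becomes

$$Hv=\ell+J^T\nu+o(\|r\|).$$

Taking the scalar product with $v$, and then multiplying by $M$, we get

$$[v,Hv]=-2\|r\|^2+2ch+o(\|r\|^2),\qquad r_xv-N\nu=r+o(\|r\|).$$

Moreover $T(v,-\nu)=O(\|\nu\|\,\|r\|^2+\|r\|^3)=o(\|r\|^2)$. Substitution in (5) gives

$$Q(v,-\nu)=(-2\|r\|^2+2ch)-4ch+2ch+2\|r\|^2+o(\|r\|^2)=o(\|r\|^2).$$

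By (13), this contradicts Lemma 2(iii). □

We can now state:

**THEOREM 1.** *Let* (R) *hold on a compact semialgebraic set $X$, for instance a ball. Then there exists $c^*>0$ such that, for $c\ge c^*$ and $(x,\lambda)\in X\times\mathbb R^m$:*

(i) *if $(x,\lambda)$ is an infeasible stationary point of $S$, it is a strict saddle;*

(ii) *if $(x,\lambda)$ is a second order point, then $g=0$, $\nabla_xL=0$, $N$ is nonsingular and $H$ is positive semidefinite on $\ker J$;*

(iii) *if $(x,\lambda)$ is a local minimum point for $S$, then $x$ is a local minimum point for Problem* P.

*In particular, given $g$ and $M$, for almost every $b$ these conclusions hold for the constraints $g(x)-b=0$, for every analytic $f$ and every compact $X$, with $c^*$ depending on these data.*

*Proof.* Lemmas 1 and 3 give (i), and Proposition 3 then gives (ii) and (iii). For the last assertion, use Proposition 1 and enclose $X$ in a ball. □

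For the converse we eliminate $\lambda$, as in [3, §4.3]. Where $N$ is nonsingular, (2) gives

$$S=\varphi_c(x)+\|r-\rho(x)\|^2,\qquad\rho(x)=-\tfrac12N^{-T}g,\qquad\varphi_c(x)=F_c(x,\rho(x)). \tag{14}$$

The next result is essentially known (compare [3], [14]). We include the proof because we need a uniform threshold without second order sufficiency.

**THEOREM 2.** *Let $K$ be a compact set of feasible points at which $N$ is nonsingular. There exists $c^*>0$ such that, for $c\ge c^*$, every local minimum point $\bar x\in K$ of Problem* P *gives a local minimum point $(\bar x,-N(\bar x)^{-1}a(\bar x))$ of $S$.*

*Proof.* For $x$ near $K$ let $w=x+2M^T\rho(x)$. Then $\|w-x\|\le C\|g\|$ and $J(w-x)=-g$. Hence, uniformly near $K$,

$$g(w)=O(h(x)),\qquad f(w)=f(x)+2[a,\rho(x)]+O(h(x)).$$

Since $J$ has rank $m$ on $K$, the implicit function theorem and compactness provide a feasible $y$ with $\|y-w\|\le Ch(x)$. By (14),

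$$S(x,\lambda;c)\ge f(y)+(c-C)h(x)\qquad\forall\,\lambda .$$

As $x\to\bar x$ we have $y\to\bar x$. So for $c\ge C$ and $x$ near $\bar x$ we get $S\ge f(\bar x)$, which is the value of $S$ at the stated pair. □

## 5. Choice of $M(x)$.

Two $(m\times n)$ matrices are singled out in [2, §5].

The first is $M=\mu[I_m\mid0]$, intended for problems whose first $m$ variables can serve everywhere as state variables. This is impossible on a nonempty compact regular feasible set with $n>m$. Indeed, where $x_n$ is largest, the last coordinate vector equals $J^T\eta$ for some $\eta\ne0$, and then $N\eta=0$. Theorem 1 applies to this choice nevertheless, for almost every right-hand side.

The second is $M=\mu J$, $\mu>0$. When $m=1$, condition (R) then says only that $\nabla g\neq0$ at feasible points. We show that for this choice, and any $m$, (R) can be dropped altogether if the multipliers are bounded. The additional tool is the identity

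$$\|v\|^2=-2\mu[r,Jv]=-2\mu[r,g], \tag{15}$$

valid at stationary points because $v=-2\mu J^Tr$.

**THEOREM 3.** *Let $M=\mu J$ and $c>0$. If $(\bar x,\bar\lambda)$ is a feasible stationary point of $S$, then $\nabla_xL(\bar x,\bar\lambda)=0$. If it is also a local minimum point for $S$, then $\bar x$ is a local minimum point for Problem* P, *whatever the rank of $J(\bar x)$.*

*Proof.* By (15), $v=0$. Then $r=0$ by (7), and $\ell=0$ by (4). In particular $S(\bar x,\bar\lambda;c)=f(\bar x)$.

Let $\Pi$ be the orthogonal projector onto the range $V$ of $J(\bar x)$. For $y$ near $\bar x$, the map $\Pi N(y)$ is invertible on $V$. Hence there is $\lambda(y)\in\bar\lambda+V$, tending to $\bar\lambda$ as $y\to\bar x$, such that $s=r(y,\lambda(y))$ satisfies $\Pi s=0$.

Thus $J(\bar x)^Ts=0$, and the vector $d=-2\mu J(y)^Ts$ satisfies

$$\|d\|\le C\|y-\bar x\|\,\|s\|,\qquad[\nabla_xL(y,\lambda(y)),d]=-2\|s\|^2 .$$

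For feasible $y$ close to $\bar x$, and $c$ fixed, Taylor's formula gives

$$S(y+d,\lambda(y);c)=f(y)-2\|s\|^2+\|s\|^2+O(\|s\|\,\|d\|+\|d\|^2)\le f(y).$$

Since $(y+d,\lambda(y))\to(\bar x,\bar\lambda)$, local minimality gives $f(\bar x)\le f(y)$. □

**THEOREM 4.** *Let $f,g$ be analytic, let $M=\mu J$, and let $X\times\Lambda\subset\mathbb R^n\times\mathbb R^m$ be compact. There exists $c^*>0$ such that, for $c\ge c^*$, every infeasible stationary point of $S$ in $X\times\Lambda$ is a strict saddle. For such $c$, every local minimum point of $S$ lying in $X\times\Lambda$ consists of a local minimum point of Problem* P *and a Lagrange multiplier.*

*Proof.* We may take $X$ and $\Lambda$ to be balls. By Lemma 1 and Theorem 3, it suffices to exclude a bounded branch. Suppose there is one, and put $\varepsilon=c^{-1/4}$.

The third relation in (7) gives $\|g\|\le C\varepsilon^2\|r\|$. Using (15), and then the second relation in (7), we obtain

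$$\|\nu\|\le C\varepsilon^{-2}\|r\|,\qquad\|v\|\le C\varepsilon\|r\|,\qquad\|r\|\le C\varepsilon . \tag{16}$$

Returning to (7), we find $ch=(1+O(\varepsilon))\|r\|^2$.

Define

$$u=2r_x^Tr,\qquad\eta_1=(JJ^T+\varepsilon^2I)^{-1}Ju,\qquad\eta=-\nu-\eta_1 .$$

Since $\sigma/(\sigma^2+\varepsilon^2)\le1/(2\varepsilon)$ for all $\sigma\ge0$, we have $\|\eta_1\|\le C\|r\|/\varepsilon\le C$. Hence $\|\eta\|\le C\varepsilon^{-2}\|r\|$. By (4), the vector $J^T\eta=\ell+u-J^T\eta_1$ is bounded, and

$$N\eta=r+\mu\varepsilon^2\eta_1=r+O(\varepsilon\|r\|).$$

Consequently

$$[\eta,g]=-2[N\eta,r]=-2\|r\|^2+O(\varepsilon\|r\|^2),\qquad r_xv+N\eta=r+O(\varepsilon\|r\|).$$

Next, differentiating $N=\mu JJ^T$ gives

$$[r,(D_vN)\eta]=\mu[r,(D_vJ)J^T\eta]-\tfrac12[v,(D_vJ)^T\eta]=O(\|r\|\,\|v\|+\|v\|^2\|\eta\|).$$

By (16) this is $O(\varepsilon\|r\|^2)$, and so are $[v,Hv]$ and the other two terms of $T(v,\eta)$. Therefore

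$$Q(v,\eta)=-4\|r\|^2+2ch+2\|r\|^2+O(\varepsilon\|r\|^2)=o(ch),$$

contrary to Lemma 2(iii). □

Thus, for analytic data and $M=\mu J$, Theorem 4 of [2] remains true when its nonsingularity hypothesis is deleted.

## 6. Global results.

For polynomial problems, the restriction on $x$ can be removed as well.

**THEOREM 5.** *Let $f,g,M$ be polynomial, and assume that*

(i) *$\|g(x)\|\to\infty$ as $\|x\|\to\infty$;*

(ii) (R) *holds on $\mathbb R^n$.*

*Then conclusions* (i)–(iii) *of Theorem* 1 *hold with $X=\mathbb R^n$. Assume further that*

(iii) *$N$ is nonsingular at every feasible point.*

*Then, for all large $c$, the map $(x,\lambda)\mapsto x$ is a bijection from the local minimum points of $S$ on $\mathbb R^n\times\mathbb R^m$ onto those of Problem* P. *If $M=\mu J$, assumptions* (ii) *and* (iii) *hold for almost every right-hand side.*

*Proof.* Along a branch $h$ is nonincreasing, so by (i) the points $x(c)$ stay in a compact set. This is impossible by Lemma 3. Lemma 1 and Proposition 3 now give the first assertion.

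For large $c$, every local minimum point of $S$ has $\lambda=-N^{-1}a$, so the map is injective. It is surjective by Theorem 2, applied to the compact feasible set. The last assertion follows from Proposition 1. □

Inequalities $g_i(x)\le b_i$ can be included by writing them as $g_i(x)+s_i^2=b_i$, and (i) holds as soon as one of them is $\|x\|^2\le b_i$. Theorem 5 therefore covers every polynomial program with a ball constraint, for almost every right-hand side.

We now show that the passage from stationary points to second order points was necessary. In this setting, one singular point of $N$ anywhere forces infeasible stationary points.

**THEOREM 6.** *Let all the assumptions of Theorem* 5 *hold, and let the feasible set be nonempty. Suppose that $N$ is singular at some point, as is always the case if $n>m$. Then there is a compact set $X$ such that, for all large $c$, $S$ has an infeasible strict saddle in $X\times\mathbb R^m$.*

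*Proof.* If $N$ is nowhere singular, $g$ is a proper submersion. By Ehresmann's theorem $\mathbb R^n$ is then diffeomorphic to $g^{-1}(0)\times\mathbb R^m$. The closed manifold $g^{-1}(0)$ is thus contractible, which forces $n=m$.

For the main assertion we apply the mountain pass argument [15] to $F_c$ on $\Gamma$, which is a manifold by (R). At a critical point of $F_c|_\Gamma$, the gradient of $F_c+[\lambda,G]$ vanishes for some $\lambda$. Its $\rho$-component gives $\rho=r$, and then (3), (4) show that $(x,\lambda)$ is stationary for $S$.

Take a feasible point $\bar x$ and a segment from $\bar x$ on which $N$ is singular only at the last point $\hat x$. On this segment $\rho(x)$ is rational, so it either tends to infinity or has a limit at $\hat x$. In the latter case, continue the path $(x,\rho(x))$ with $x=\hat x$ fixed and $\rho$ moving along a half-line parallel to $\ker N(\hat x)^T$. In both cases we obtain a path in $\Gamma$, starting at $u_0=(\bar x,0)$, on which $x$ is bounded and $\|\rho\|\to\infty$.

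Choose a regular value $\beta$ of $h|_\Gamma$ exceeding the values of $h$ on this path. Put $X=\{h\le\beta\}$ and $\Gamma_\beta=\Gamma\cap(X\times\mathbb R^m)$. On $\Gamma_\beta$ we have $F_c\to-\infty$ as $\|\rho\|\to\infty$, so $F_c$ is proper there.

The set of $c$ for which $X\times\mathbb R^m$ contains an infeasible stationary point is semialgebraic. If it contains all large $c$, Theorem 5 completes the proof. Otherwise there is $c_0>0$ such that it contains no $c\ge c_0$; we derive a contradiction.

Choose $\alpha\in(0,\beta)$ so that $N$ is nonsingular on $\{h\le\alpha\}$. The part of $\Gamma$ over this set is compact, so $|F_0|\le A$ on it for some $A$. Fix $c\ge c_0$ with $c\alpha>2A$, and choose $u_1$ on the path with $F_c(u_1)<-A$. Then $h>\alpha$ at $u_1$.

Let $\tau$ be the infimum of $\max F_c$ over paths from $u_0$ to $u_1$ in $\Gamma_\beta$. Each such path meets $\{h=\alpha\}$, so $\tau\ge c\alpha-A>A$. The compact set $\Sigma=\Gamma_\beta\cap\{F_c=\tau\}$ therefore contains neither $u_0$, nor $u_1$, nor any feasible point.

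On $\Sigma$ the differentials along $\Gamma$ satisfy $dF_c+t\,dh=dF_{c+t}\ne0$ for all $t\ge0$. Also $dh\neq0$ where $h=\beta$. Hence each point of $\Sigma$ has a tangent vector that strictly decreases $F_c$, and that strictly decreases $h$ as well if $h=\beta$.

A partition of unity now gives a compactly supported vector field on $\Gamma$ whose forward flow preserves $\Gamma_\beta$, fixes $u_0$ and $u_1$, and does not increase $F_c$. By properness, it decreases $F_c$ at a uniform rate on $\Gamma_\beta\cap\{|F_c-\tau|\le\delta\}$ for some $\delta>0$. This flow carries a nearly optimal path below the level $\tau$, a contradiction. □

## 7. Examples.

By (14), where $N$ is nonsingular the local minimum points of $S$ correspond to those of $\varphi_c$, with $\lambda=N^{-1}(\rho(x)-a)$. The first example illustrates the results. The others show what happens when a hypothesis is removed.

*Example* 1. Let $f=0$, $g=x^3-3x+3$, $M=1$. The violation $|g|$ has an infeasible strict local minimum at $x=1$, and this persists under small changes of the right-hand side. There is no stationary point of $S$ with $x=\pm1$, and elsewhere

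$$\varphi_c'=2gg'(c-\gamma),\qquad\gamma=\frac{g'^2-gg''}{4g'^4}.$$

The function $\gamma$ tends to $-\infty$ at $1$, to $+\infty$ at $-1$, and to $0$ at infinity. For large $c$ there are exactly two infeasible stationary points. They lie on either side of $-1$, and $\varphi_c''=-2gg'\gamma'<0$ at both. The only local minimum of $S$ is at the real root of $g$.

*Example* 2. Let $f=x$, $g=x^2$, $M=J$. Then $\varphi_c=x/2+cx^4-1/64$ has its minimum at $x=-(8c)^{-1/3}$, and the corresponding $\lambda$ tends to $-\infty$. So (R) cannot be omitted from Theorem 1, nor the bound on $\lambda$ from Theorem 4.

*Example* 3. Let $f=0$, $g=x^2$, $M=1$. Then $\varphi_c=cx^4-x^2/16$ has minima at $x^2=1/(32c)$, with $\lambda=-1/8$. So Theorem 4 does not extend to arbitrary $M$.

*Example* 4. Let $f=0$, $M=J$ and

$$g(x)=1+\int_0^x\omega(s)\,ds,\qquad\omega(s)=e^{-1/|s|}(2+\sin s^{-2}),\quad\omega(0)=0 .$$

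The data are $C^\infty$. Condition (R) holds, because $N$ vanishes only at $0$, where $G=1$. Here $\varphi_c=g^2(c-\tfrac14\omega^{-4})$. At the points $x_j=((j+\frac12)\pi)^{-1/2}$,

$$\varphi_c(x_j)\sim-\tfrac14e^{4/x_j}(2+(-1)^j)^{-4},\qquad1/x_{j+1}-1/x_j\to0 .$$

Hence $\varphi_c(x_j)<\varphi_c(x_{j\pm1})$ for large odd $j$. For every $c$, the function $S$ has infinitely many infeasible local minimum points with $x$ near $0$. So Theorem 1 fails for smooth data.

*Example* 5. Let $n=m=2$, $f=0$, $M=J$ and $g=e^{x_1}(1,q(x))^T$, where

$$q(x)=\tfrac13x_2^3+\int_0^{x_1}\left(x_2^4+x_2^5-(s-x_2^2)^2\right)ds .$$

With $q_i=\partial q/\partial x_i$, the vector $w=-2\rho(x)$ has components

$$w_2=-e^{-x_1}q_1/q_2^2,\qquad w_1=e^{-x_1}-(q+q_1)w_2 .$$

Substitute $x=(ty^2,y)$. Then $q_1=y^4(1+y-(t-1)^2)$ and $q_2=y^2(1+2t^2y^3+5ty^4)$. Thus $\varphi_c=ch+\psi$ extends analytically across $y=0$, with

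$$h=1+2ty^2+O(y^4),\qquad\psi=-\tfrac14-\tfrac14\left(1+y-(t-1)^2\right)^2+O(y^2).$$

As $c\to\infty$, the minimum points of $\varphi_c$ on a small rectangle centered at $(t,y)=(1,0)$ converge to that center. They have $y\ne0$, since $\partial\varphi_c/\partial y\neq0$ on $y=0$. They therefore give infeasible local minimum points of $S$.

This problem has no feasible point, so $J$ has full rank on the feasible set vacuously. For two constraints, that property cannot replace (R) in Theorem 1.

## 8. Concluding remarks.

The rank assumption of [2] excludes both false stationary points and false minima. Theorem 6 shows that it is needed for the first purpose, while Theorems 1, 4 and 5 show that for analytic problems it is largely unnecessary for the second. Under the assumptions of Theorem 5 and for large $c$, any second order point found by an unconstrained method, from any starting point, satisfies the first and second order necessary conditions of Problem P.

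These results do not make feasibility easy to attain, since a descent method may still diverge along a valley of $S$. They describe an exchange: the factor $1+\|\lambda\|^2$, which closes such valleys, also turns every infeasible strict local minimum of $\|g\|$ into a false minimum for large $c$.

The restriction to $m$ rows matters. For $M=I$, $f=-x_1^2$ and $g=x_2$ one has $S=3x_1^2+\lambda x_2+cx_2^2+\lambda^2$, which for large $c$ is minimized at a constrained maximum. Finally, our proofs give no estimate of $c^*$. A bound in the polynomial case, and a rule for selecting $c$ during the computation, remain to be found.

## REFERENCES

[1] R. FLETCHER, *A class of methods for nonlinear programming with termination and convergence properties*, Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 157–175.

[2] G. DI PILLO AND L. GRIPPO, *A new class of augmented Lagrangians in nonlinear programming*, SIAM J. Control Optim., 17 (1979), pp. 618–628.

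[3] D. P. BERTSEKAS, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] S. LUCIDI, *New results on a class of exact augmented Lagrangians*, J. Optim. Theory Appl., 58 (1988), pp. 259–282.

[5] G. DI PILLO AND S. LUCIDI, *An augmented Lagrangian function with improved exactness properties*, SIAM J. Optim., 12 (2001), pp. 376–406.

[6] M. V. DOLGOPOLIK, *Exact augmented Lagrangians for constrained optimization problems in Hilbert spaces I: Theory; II: Applications*, arXiv:2201.12254 and arXiv:2305.03897.

[7] R. ESTRIN, M. P. FRIEDLANDER, D. ORBAN AND M. A. SAUNDERS, *Implementing a smooth exact penalty function for equality-constrained nonlinear optimization*, SIAM J. Sci. Comput., 42 (2020); arXiv:1910.04300.

[8] F. GOYENS, A. EFTEKHARI AND N. BOUMAL, *Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian*, J. Optim. Theory Appl., 201 (2024); arXiv:2204.01448.

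[9] S. LIANG, R. SUN, J. D. LEE AND R. SRIKANT, *Adding one neuron can eliminate all bad local minima*, Advances in Neural Information Processing Systems, 31 (2018).

[10] J. SOHL-DICKSTEIN AND K. KAWAGUCHI, *Eliminating all bad local minima from loss landscapes without even adding an extra unit*, arXiv:1901.03909.

[11] A. V. FIACCO AND G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, John Wiley, New York, 1968.

[12] J. E. SPINGARN AND R. T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[13] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[14] N. XIAO, X. LIU AND K.-C. TOH, *Dissolving constraints for Riemannian optimization*, Math. Oper. Res., 49 (2024), pp. 366–397.

[15] A. AMBROSETTI AND P. H. RABINOWITZ, *Dual variational methods in critical point theory and applications*, J. Funct. Anal., 14 (1973), pp. 349–381.
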